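# A Short Proof of Universal Consistency for Euler's Elastica Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the universal consistency theorem of Lin, Xue, Wang, Huang and Zha (2015) for classifiers regularized by Euler's elastica (EE) energy. The original proof constructs minimizers of the regularized population risk, which calls for compactness in the space BV and lower semicontinuity of a curvature functional. We compare the learned function with one fixed polynomial instead. The only geometric fact needed is that a small linear perturbation gives a polynomial finite elastica energy, and this follows from Tonelli's theorem. The proof also covers approximate minimizers and restricted hypothesis classes. This extension matters, because we show that the covering condition of the original theorem cannot hold for the unrestricted class. It does hold for growing Lipschitz classes, where the proof yields strong universal consistency.

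**Keywords:** binary classification, Euler's elastica, total variation, covering numbers, universal consistency

> "It is an error to believe that rigor in the proof is the enemy of simplicity"
> — David Hilbert (1862–1943)

## 1. Introduction

Geometric regularization measures the complexity of a classifier through the shape of its level sets. Varshney and Willsky (2010) penalized the area of the decision boundary and studied consistency by means of metric entropy. Lin et al. (2015) penalized the area and the squared curvature of all level sets. Their main result, Theorem 12, states that the resulting classifier is universally consistent if the regularization parameter tends to zero and a covering condition holds. For the related total variation (TV) penalty, García Trillos and Murray (2017) and Hu et al. (2022) analyzed discretized estimators under regularity assumptions on the distribution.

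The only proof of Theorem 12 that we know is the original one, which adapts the analysis of kernel machines by Steinwart (2005). It first constructs a minimizer of the regularized population risk, using compactness in BV and the semicontinuity theorems of Ambrosio and Masnou (2003) and Leonardi and Masnou (2009). It then follows the risk of this minimizer as the regularization vanishes. Two further steps are quoted from Steinwart's paper.

Population minimizers can be avoided. As in the method of sieves (Geman and Hwang, 1982; Lugosi and Zeger, 1995), it suffices to compare with a fixed function of nearly optimal risk. That function must have finite elastica energy, which takes an argument because curvature is singular at critical points. The simple functions used in Proposition 10 of Lin et al. (2015) do not serve, since the indicator of a measurable set need not even have finite variation. Our contributions are the following:

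1. **A short, self-contained proof.** We obtain a comparison function of finite energy by adding a generic linear term to a polynomial. Beyond basic integration theory, we use only the Weierstrass approximation theorem and Hoeffding's inequality.

2. **A more general statement.** Our Theorem 8 allows approximate minimization over classes that vary with the sample size. The original theorem is the case of exact minimization over the full class.

3. **The scope of the covering condition.** For the full class, the covering numbers in the condition are infinite, so the original statement holds vacuously. Our proof of Theorem 8 makes no use of this fact, and we give classes for which its hypotheses are satisfied.

The ingredients have familiar sources. Generic linear perturbation is borrowed from Morse theory (Guillemin and Pollack, 1974). Approximation of the optimal risk by continuous functions and the covering argument both appear in Steinwart (2005), and Lin et al. (2015) also use the latter. The passage from surrogate risk to classification risk is due to Zhang (2004), Steinwart (2005, 2007) and Bartlett et al. (2006). We prove each of these steps in the form needed.

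Section 2 recalls the two energies, and Section 3 sets up the learning problem. Section 4 proves the theorem and examines its hypothesis. Section 5 concludes.

## 2. Preliminaries

Throughout, $X\subset\mathbb R^d$ is a bounded Borel set with nonempty interior, such as a cube. Derivatives and integrals in $dx$ are taken on its interior. Functions are Borel and defined at every point, so that they can be evaluated on a sample.

### 2.1 Total Variation (TV)

In the notation of Lin et al. (2015),

$$\|f\|_{TV}^2\doteq\sup\Big\{\int_X f\,\nabla\cdot\varphi\,dx:\ \varphi\in C_c^1(\operatorname{int}X,\mathbb R^d),\ |\varphi|\le1\Big\},$$

and $\mathrm{BV}(X)$ consists of the integrable functions for which this is finite. It equals $\int_X|\nabla f|\,dx$ when $f$ is $C^1$. As a supremum of continuous linear functionals, it is lower semicontinuous on $L^1(X)$.

### 2.2 Euler's Elastica (EE)

Fix $b\ge0$. For a $C^2$ function $u$ with Hessian $\mathbf H(u)$, put $\mathbf N=\nabla u/|\nabla u|$ and

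$$E[u]\doteq\int_{\{\nabla u\ne0\}}(1+b\kappa^2)|\nabla u|\,dx,\qquad \kappa\doteq\nabla\cdot\mathbf N=\frac{\Delta u-\mathbf N^T\mathbf H(u)\mathbf N}{|\nabla u|}.\tag{1}$$

Omitting the critical points is the usual convention (Masnou and Nardi, 2011). The energy is extended to $L^1(X)$ by relaxation:

$$\|f\|_{EE}^2\doteq\inf\Big\{\liminf_k E[u_k]:\ u_k\in C^2,\ u_k\to f\text{ in }L^1(X)\Big\}.$$

Our proof uses only two properties of this extension:

$$\|f\|_{TV}\le\|f\|_{EE},\qquad \|g\|_{EE}^2\le E[g]\ \text{ for every polynomial }g.\tag{2}$$

The first follows from $\|u_k\|_{TV}^2\le E[u_k]$ and the semicontinuity of TV. For the second, take $u_k=g$.

## 3. The Learning Framework

We describe the risks first, and then the classes over which they are minimized.

### 3.1 Problem Setup

Let $P$ be a Borel probability measure on $X\times Y$, where $Y=\{-1,+1\}$. Write $P_X$ for its marginal and $\eta(x)=P(y=1\mid x)$. The training set $T$ consists of the first $n$ terms of an i.i.d. sequence with law $P$.

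Decision functions take values in a closed interval $J$ with $0$ in its interior. This covers both conventions of Lin et al. (2015), a bounded range such as $[-2,2]$ and the range $\mathbb R$. Let $\bar J$ be the closure of $J$ in $[-\infty,\infty]$. A *loss* is a continuous map $L:Y\times\bar J\to[0,\infty]$ that is finite on $Y\times J$. With $0\cdot\infty=0$, set

$$C(\alpha,t)\doteq\alpha L(1,t)+(1-\alpha)L(-1,t),\qquad M(\alpha)\doteq\min_{t\in\bar J}C(\alpha,t).$$

**Definition 1** *A loss is **admissible** if, for $\alpha\in[0,1]$, all minimizers of $C(\alpha,\cdot)$ on $\bar J$ are negative when $\alpha<1/2$ and positive when $\alpha>1/2$.*

For example, the squared loss has $C(\alpha,t)=(t-2\alpha+1)^2+4\alpha(1-\alpha)$ and is admissible for every $J$. From now on $L$ is admissible. Since $0$ does not minimize $C(1,\cdot)$, we may fix $s\in J$ with $L(1,s)<L(1,0)$. We use the positive constants

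$$\varepsilon_0\doteq\tfrac12|L(1,0)-L(1,s)|,\qquad c\doteq L(1,0)+L(-1,0).$$

The classification risk is $R_P(f)\doteq P(\operatorname{sign}f(x)\ne y)$. Its minimum $R_P$, the Bayes risk, is attained by the sign of $2\eta-1$. The $L$-risk and its pointwise lower bound are

$$R_{L,P}(f)\doteq\mathbb E\,L(y,f(x))=\int C(\eta,f)\,dP_X,\qquad R^*_{L,P}\doteq\int M(\eta)\,dP_X\le c.$$

The average of $L(y,f(x))$ over $T$ is written $R_{L,T}(f)$.

**Definition 2** *A sequence of classifiers $f_n$ is **universally consistent** if $R_P(f_n)\to R_P$ in probability for every $P$. It is **strongly universally consistent** if this convergence is almost sure.*

Probabilities of events not known to be measurable are understood as outer probabilities.

Let $S:[0,\infty)\times[0,\infty]\to[0,\infty]$ satisfy

$$S(\lambda,0)=0,\qquad \lim_{\lambda\to0}S(\lambda,t)=0\quad\text{for every }t<\infty.\tag{3}$$

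All regularization functions in the sense of Lin et al. (2015, Definition 4) satisfy (3), the main example being $\lambda t^2$. Define

$$R^{reg}_{L,T,\lambda}(f)\doteq S(\lambda,\|f\|_{EE})+R_{L,T}(f),\qquad \delta_\lambda\doteq\sup\{t:S(\lambda,t)\le2c\}.$$

### 3.2 Hypothesis Classes

Let $\mathcal F$ be the class of all bounded functions $X\to J$ in $\mathrm{BV}(X)$.

**Definition 3** *A **sieve** is a nonrandom sequence of classes $\mathcal F_n\subset\mathcal F$ such that each polynomial mapping $X$ into $J$ belongs to $\mathcal F_n$ for all large $n$.*

Fix a sieve and a positive sequence $\lambda_n\to0$, and put

$$\mathcal B_n\doteq\{f\in\mathcal F_n:\|f\|_{TV}\le\delta_{\lambda_n}\}.$$

The covering number $\mathcal N(\mathcal B_n,r)$ is the least number of closed supremum-norm balls of radius $r$, centered in $\mathcal B_n$, that cover $\mathcal B_n$. Let $J_n$ be the smallest interval containing all values of members of $\mathcal B_n$, and let $L_n$ be the restriction of $L$ to $Y\times J_n$. The inverted modulus of continuity $\omega^{-1}(L_n,\varepsilon)$ is the supremum of all $r\ge0$ such that

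$$|L(y,t)-L(y,t')|\le\varepsilon\quad\text{whenever }y\in Y,\ t,t'\in J_n,\ |t-t'|\le r.\tag{4}$$

By continuity, (4) also holds at $r=\omega^{-1}(L_n,\varepsilon)$. The **covering condition** is

$$\frac1n\|L_n\|_\infty^2\,\ln\mathcal N\big(\mathcal B_n,\omega^{-1}(L_n,\varepsilon)\big)\to0\qquad\text{for all }\varepsilon>0.\tag{5}$$

For the constant sieve $\mathcal F_n=\mathcal F$, the objects $\mathcal B_n$ and $L_n$ are the $\delta_{\lambda_n}I$ and $L_{\lambda_n}$ of Lin et al. (2015), and (5) is exactly the hypothesis of their Theorem 12.

## 4. Theoretical Properties

Sections 4.1 and 4.2 contain the whole proof. Section 4.3 discusses when (5) holds.

### 4.1 Existence of Comparison Functions

**Lemma 4 (Finite Energy)** *Let $p$ be a polynomial. For almost every $v$ in the unit ball of $\mathbb R^d$, the polynomial $g(x)=p(x)+v\cdot x$ satisfies $\|g\|_{EE}<\infty$.*

**Proof** Since $\nabla g$ is bounded on $X$, by (2) it suffices to show that $\kappa^2|\nabla g|$ is integrable. If $d=1$, then $\kappa=0$ in (1). Let $d\ge2$. The Hessian of $g$ is bounded on $X$, so (1) bounds $\kappa^2|\nabla g|$ by a constant times $1/|\nabla p+v|$. With $\rho=1+\sup_X|\nabla p|$, Tonelli's theorem gives

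$$\int_{|v|<1}\int_X\frac{dx\,dv}{|\nabla p(x)+v|}\le\operatorname{vol}(X)\int_{|w|<\rho}\frac{dw}{|w|}<\infty.$$

Hence the inner integral is finite for almost every $v$. ■

**Proposition 5 (Approximation)** *For every $P$ and every $\varepsilon>0$, there is a polynomial $g$ mapping $X$ into $J$ with $\|g\|_{EE}<\infty$ and*

$$R_{L,P}(g)<R^*_{L,P}+\varepsilon.\tag{6}$$

**Proof** List the rationals in the interior of $J$ as $t_1=0,t_2,\dots$. Let $h_k(x)$ be the first of $t_1,\dots,t_k$ at which $C(\eta(x),\cdot)$ is smallest. Then $c\ge C(\eta,h_k)\downarrow M(\eta)$, so by bounded convergence some $h_k$ satisfies (6). Its values lie in a compact interval $K$ inside the interior of $J$.

Continuous functions on $\bar X$ are dense in $L^1(P_X)$, so some sequence of them converges to $h_k$ at $P_X$-almost every point. Clip these functions to $K$. Bounded convergence then gives a continuous $u:\bar X\to K$ satisfying (6).

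Every function uniformly close enough to $u$ maps into $J$ and satisfies (6), because $L$ is uniformly continuous near $Y\times K$. The Weierstrass theorem and Lemma 4, with $v$ small, provide such a function that is a polynomial of finite energy. ■

### 4.2 Binary Classification Consistency

We first relate the two risks. The quantity below is the gap used by Bartlett et al. (2006), the least extra cost of a score without the correct sign:

$$G(x)\doteq\min\{C(\eta(x),t):t\in\bar J,\ (2\eta(x)-1)t\le0\}-M(\eta(x)).$$

It is measurable, since both minima are infima over rational $t$. By compactness and admissibility, $G(x)>0$ whenever $\eta(x)\ne1/2$.

**Lemma 6 (Calibration)** *For every $f:X\to J$ and every $\tau>0$,*

$$R_P(f)-R_P\le P_X(0<G\le\tau)+\frac{R_{L,P}(f)-R^*_{L,P}}{\tau}.$$

**Proof** Outside $W=\{\eta\ne1/2,\ (2\eta-1)f\le0\}$, the decision $\operatorname{sign}f$ is optimal. Thus $R_P(f)-R_P\le P_X(W)$. On $W$ we have $0<G\le C(\eta,f)-M(\eta)$, so

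$$W\subset\{0<G\le\tau\}\cup\{C(\eta,f)-M(\eta)>\tau\}.$$

Apply Markov's inequality to the second set. ■

Next we use the inequality of Hoeffding (1963): the average of $n$ i.i.d. variables in $[0,B]$ differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-2n\varepsilon^2/B^2)$.

**Lemma 7 (Concentration)** *Under (5),*

$$D_n\doteq\sup_{f\in\mathcal B_n}|R_{L,T}(f)-R_{L,P}(f)|\to0$$

*in probability. The convergence is almost sure if $\sup_n\|L_n\|_\infty<\infty$.*

**Proof** Fix $0<\varepsilon<\varepsilon_0$. Let $N_n$ be the covering number in (5), and put $m_n=n/\|L_n\|_\infty^2$. For large $n$ the constants $0$ and $s$ lie in $\mathcal B_n$, and by (4) no ball of the cover contains both. So $N_n\ge2$, and (5) gives $m_n\to\infty$ and $\ln N_n=o(m_n)$.

By (4), replacing a function by the center of its ball changes each of $R_{L,T}$ and $R_{L,P}$ by at most $\varepsilon$. Hoeffding's inequality at the $N_n$ centers therefore yields, for large $n$,

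$$\Pr(D_n>3\varepsilon)\le2N_ne^{-2\varepsilon^2m_n}\le2e^{-\varepsilon^2m_n}\to0.$$

If $\|L_n\|_\infty$ is bounded, these bounds are summable and the Borel–Cantelli lemma applies. ■

**Theorem 8 (Universal Consistency)** *Let $\{\mathcal F_n\}$ be a sieve, and let $\lambda_n\to0$ be a positive sequence satisfying (5). Suppose that $f_n\in\mathcal F_n$ and*

$$R^{reg}_{L,T,\lambda_n}(f_n)\le\inf_{f\in\mathcal F_n}R^{reg}_{L,T,\lambda_n}(f)+\gamma_n\tag{7}$$

*for nonrandom tolerances $0\le\gamma_n\to0$. Then $f_n$ is universally consistent. It is strongly universally consistent if $\sup_n\|L_n\|_\infty<\infty$.*

**Proof** Fix $P$ and $\varepsilon>0$, and take $g$ from Proposition 5. By (3), $S(\lambda_n,\|g\|_{EE})\to0$. So for all large $n$, whatever the sample, we have $0,g\in\mathcal F_n$, $\gamma_n\le c$ and $S(\lambda_n,\|g\|_{EE})\le2c$. Comparison with the zero function in (7) gives

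$$S(\lambda_n,\|f_n\|_{EE})\le R_{L,T}(0)+\gamma_n\le2c.$$

By (2) and the definition of $\delta_{\lambda_n}$, both $f_n$ and $g$ lie in $\mathcal B_n$. Comparison with $g$ in (7) now gives

$$\begin{aligned}
R_{L,P}(f_n)&\le R_{L,T}(f_n)+D_n\\
&\le R_{L,T}(g)+S(\lambda_n,\|g\|_{EE})+\gamma_n+D_n\\
&\le R^*_{L,P}+\varepsilon+S(\lambda_n,\|g\|_{EE})+\gamma_n+2D_n.
\end{aligned}$$

Since $\varepsilon$ is arbitrary, $R_{L,P}(f_n)\to R^*_{L,P}$ in the mode of convergence given by Lemma 7. In Lemma 6, let $n\to\infty$ and then $\tau\to0$. The sets $\{0<G\le\tau\}$ decrease to the empty set, so $R_P(f_n)\to R_P$ in the same mode. ■

Taking $\mathcal F_n=\mathcal F$ and $\gamma_n=0$ gives Theorem 12 of Lin et al. (2015), for every choice of minimizer. Their separate existence theorem for population minimizers is neither used nor reproved. When $\gamma_n>0$ and $0\in\mathcal F_n$, a function satisfying (7) exists by the definition of an infimum.

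### 4.3 Scope of the Covering Condition

A bound on total variation does not exclude narrow bumps of fixed height. This has the following consequence for the original statement.

**Proposition 9 (The Full Class)** *If $\mathcal F_n=\mathcal F$, then no positive sequence $\lambda_n\to0$ satisfies (5).*

**Proof** Choose disjoint cubes $Q_1,Q_2,\dots$ of side at most $1$ in the interior of $X$. Their indicators satisfy $\|s\chi_{Q_j}\|_{TV}^2\le2d|s|$. By (3), $\delta_{\lambda_n}\to\infty$, so for large $n$ all the functions $s\chi_{Q_j}$ lie in $\mathcal B_n$. Any two of them take the values $s$ and $0$ on a common cube. If $\varepsilon<\varepsilon_0$, then by (4) they cannot share a ball of radius $\omega^{-1}(L_n,\varepsilon)$. The covering number is therefore infinite, while $\|L_n\|_\infty>0$. ■

This argument also works for the essential supremum norm, and it needs only that $L(1,\cdot)$ is nonconstant on $J$. Formally, it is a second proof of the theorem as printed, although it says nothing about learning.

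No other condition on $\lambda_n$ can make all minimizers over $\mathcal F$ consistent. Take the squared loss, $J\supset[-1,1]$, a uniform $P_X$, and $y=1$ almost surely. Let $f_n$ equal $1$ at the sample points and $-1$ elsewhere. Its empirical loss is zero, and so is its energy, because it is constant almost everywhere. It is thus a minimizer for every $\lambda_n$, yet $R_P(f_n)=1$ and $R_P=0$. Hu et al. (2022, Section 1.2) describe the corresponding degeneracy of TV regression.

Some restriction is therefore needed, and a Lipschitz bound is enough. The count below is a crude form of the entropy estimate of Kolmogorov and Tikhomirov (1959).

**Corollary 10 (Lipschitz Classes)** *Let $X=[0,1]^d$ and $J=[-2,2]$. Let $\mathcal F_n$ consist of the $K_n$-Lipschitz maps $X\to J$, where $K_n\to\infty$ and $K_n^d/n\to0$. For every positive sequence $\lambda_n\to0$, any classifiers satisfying (7) with $\gamma_n\to0$ are strongly universally consistent.*

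**Proof** Polynomials are Lipschitz on $X$, so $\{\mathcal F_n\}$ is a sieve. Each $\mathcal B_n$ contains all constants in $J$, so $L_n=L$, which is bounded and uniformly continuous. Given $\varepsilon>0$, put $r=\min\{1,\omega^{-1}(L,\varepsilon)\}>0$.

Divide $X$ into $\lceil3\sqrt dK_n/r\rceil^d$ equal cubes and $J$ into $\lceil12/r\rceil$ equal intervals. For $f\in\mathcal B_n$, record which interval contains its value at each cube center. Two functions with the same record differ by at most $r$ everywhere. Selecting one function for each record that occurs gives

$$\ln\mathcal N(\mathcal B_n,r)\le\lceil3\sqrt dK_n/r\rceil^d\ln\lceil12/r\rceil=o(n).$$

Thus (5) holds, and Theorem 8 applies. ■

## 5. Conclusion

The consistency theorem for elastica classifiers follows from two comparisons. Comparison with zero places the learned function in a TV ball, and comparison with a polynomial of finite energy bounds its risk. Neither step needs compactness in BV or a semicontinuity theorem for curvature.

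The covering condition can be met only after the hypothesis class is restricted, and in Corollary 10 it is the Lipschitz bound that controls capacity. Our results do not cover the radial basis function algorithms of Lin et al. (2015), whose classes depend on the sample and whose iterations are not known to satisfy (7).
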